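\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\def\e{\varepsilon}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\TV{\mathrm{TV}}
\def\Risk{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\matA{\mathbf{A}}
\def\matC{\mathbf{C}}
\def\matD{\mathbf{D}}
\def\matG{\mathbf{G}}
\def\matI{\mathbf{I}}
\def\matX{\mathbf{X}}
\def\matY{\mathbf{Y}}
\def\matZ{\mathbf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{What Can Be Learned from Differentially Private\\ Matrix Masked Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

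\begin{abstract}
Multiplying a data matrix by a secret random matrix lowers the Gaussian noise needed for differential privacy. This has been proposed as a way to publish one pseudo data set for analyses that are not known in advance.
We determine which population means such a release can estimate, optimizing over all distributions and sizes of the mask and over all noise levels.
Specifically, for $n$ records with a fixed number $p\ge3$ of attributes, the optimal error for the mean of a function $h$ is governed by the best approximation of $h$ by polynomials of degree $\Theta(\ln n)$.
A polynomial rate of convergence is possible if and only if $h$ is analytic, and the optimal rate for the mean absolute value of an attribute is $1/\ln n$.
For moments of even order $k\ge4$ we find, up to logarithmic factors, the optimal error among orthogonal masks as a function of $n$, $p$ and the noise level. Block-diagonal masks attain it, and it increases when the noise is reduced below the scale of the data. Among all masks, resampling is optimal up to logarithmic factors for moments of every order.
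\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS,DR} limits how much a release may depend on one individual. Most DP procedures answer a question that is fixed before the data are perturbed. A data collector would often prefer to publish a pseudo data set once, and leave the choice of analysis to its future users.

Matrix masking~\cite{DP91,TFT} is a classical way to produce such a data set. Ding, Wu, Miao and Chen~\cite{DWMC} combined a uniformly distributed orthogonal mask with Gaussian noise. They proved that the mask greatly lowers the noise variance required for DP, with the aim of supporting general analyses on a single release. Their mask retains only second moments, and subsequent work on logistic regression~\cite{NDW} supplies the missing information by assuming a conditional Gaussian mixture model. Other masks retain more. Examples are the block-diagonal masks also suggested in~\cite{DWMC}, random averages of records~\cite{LKLSR,LCY}, and random permutations~\cite{FMT}. Gaussian and structured sketches~\cite{BBDS,Sheffet,Lev25,Lev26} have the same form when their noise level is fixed in advance.

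These works study particular families of masks, and so leave open what the best mask can achieve. Known limitations do not answer this question. Gaussian noise of fixed variance forces logarithmic rates in deconvolution~\cite{Fan,WY}. However, a mask allows the variance to be a negative power of $n$, and such noise alone is no obstacle to polynomial rates. Carlini et al.~\cite{Carlini} proved that useful encodings of a data set admit distinguishing attacks. For general encodings the advantage they obtain is of order $1/n$, which DP permits.

In this paper, we optimize over all masks. We show that whenever a masked Gaussian release is private, its dependence on each record is nearly analytic, with a radius of convergence that does not shrink with the noise. This characterizes the statistics that can be estimated at a polynomial rate, and shows that a random permutation attains a polynomial rate for all of them at once. We then identify nearly optimal masks for higher moments, and quantify how much nonlinear information an orthogonal mask must destroy in order to lower the noise. To our knowledge, these are the first matching upper and lower bounds over the whole class of masks.

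The proofs use two established techniques. One is moment matching~\cite{LNS,CL}, which was recently applied to local DP in~\cite{Issartel}. The other is the Hermite expansion of a Gaussian mixture, as used for orbit recovery and low-degree tests~\cite{BNR,KWB}. The new step is to apply the privacy guarantee in an attribute direction that the population does not use, and to transfer the resulting bound to the directions that it does use.

\section{Mathematical Setup for Releasing and Analyzing a Masked Pseudo Data Set}

The raw data set $\matX$ is an $n\times p$ matrix with rows $x_1^T,\dots,x_n^T$, where each record $x_i$ lies in $[-1,1]^p$. The $j$-th coordinate of a vector $x$ is $x^{(j)}$, and $e_i$ is the $i$-th standard basis vector. For vectors, matrices and tensors, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm of the entries. A standard Gaussian vector or matrix has independent $N(0,1)$ entries.

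\begin{definition}
Two random objects $U,V$ are $(\e,\delta)$-indistinguishable if $\PP[U\in\mathcal S]\le e^\e\PP[V\in\mathcal S]+\delta$ for every measurable $\mathcal S$, and likewise with $U$ and $V$ exchanged. A release is $(\e,\delta)$-DP if its outputs on any two data sets that differ in one row are $(\e,\delta)$-indistinguishable.\footnote{In~\cite{DWMC} the two rows must also be within distance one. Our privacy guarantees imply theirs. Our lower bounds hold under their definition when $p$ is fixed, because the proofs can then be run with $R\le1$. In particular, Theorem~\ref{thm:all} is unchanged.}
\end{definition}

Let $\sigma>0$ be a fixed noise level and $\matC$ a standard Gaussian matrix. The mask $\matA$ is a secret random matrix, independent of $\matX$ and $\matC$, whose distribution is public. Its $i$-th column is $a_i$. We consider three settings.

\medskip
Setting (A) -- No mask: release $\matY=\matX+\sigma\matC$.

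\smallskip
Setting (B) -- Orthogonal mask: release $\matY=\matA(\matX+\sigma\matC)$, where $\matA$ has \emph{any} distribution on the $n\times n$ orthogonal matrices.

\smallskip
Setting (C) -- Arbitrary mask: release
\begin{equation}\label{eq:C}
\matY=\matA\matX+\sigma\matC,
\end{equation}
where $N$ is arbitrary and $\matA$ has \emph{any} distribution on the real $N\times n$ matrices.

\medskip
By the rotation invariance of $\matC$, setting (B) is a special case of setting (C). The main scheme of~\cite{DWMC} is setting (B) with the uniform distribution.

Privacy is required for all data sets. Accuracy is measured for records drawn independently from an unknown population $P$, and $\mathcal L_P$ denotes the resulting law of $\matY$.

\begin{definition}
For a function $h$ on a set $\cK\subseteq[-1,1]^p$, the optimal error is
\[
\Risk_n(h)=\inf_{N,\ \mathrm{law}(\matA),\ \sigma}\ \inf_T\ \sup_{P\text{ on }\cK}\ \E\,|T(\matY)-\E_Ph|.
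\]
The first infimum is over all $(\e,\delta)$-DP schemes in setting (C), and the second is over all estimators. We write $\Risk_n^{B}(h;\sigma)$ when the schemes are restricted to setting (B) with the given $\sigma$. An infimum over no schemes is $+\infty$.
\end{definition}

The scheme in this definition may be tailored to $h$. Our lower bounds use Le Cam's inequality: for any estimator $T$ and populations $P,Q$,
\begin{equation}\label{eq:lecam}
\TV(\mathcal L_P,\mathcal L_Q)\le\tfrac12\quad\Longrightarrow\quad
\max_{P'\in\{P,Q\}}\E_{P'}|T(\matY)-\E_{P'}h|\ge\tfrac14|\E_Ph-\E_Qh|,
\end{equation}
where $\TV$ is the total variation distance. They use privacy only through the next lemma, which is proved in subsection~\ref{sec:probe}.

\begin{definition}
Let $u\in\mathbb R^N$ and $W$ be jointly distributed, and let $g$ be an independent standard Gaussian vector. We say that $u$ is \emph{hidden given} $W$ if $(W,u+g)$ and $(W,g)$ are $(\e,\delta)$-indistinguishable.
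\end{definition}

\begin{lemma}\label{lem:probe}
Suppose that \eqref{eq:C} is $(\e,\delta)$-DP. Let $v\in\mathbb R^p$ be a unit vector, $\Pi=\matI-vv^T$ and $R>0$. Let $\matD$ be a random $n\times p$ matrix, independent of $(\matA,\matC)$, such that $\matD v=0$ and both $\matD$ and $\matD+Re_iv^T$ have entries in $[-1,1]$. Then $Ra_i/\sigma$ is hidden given $\matA\matD+\sigma\matC\Pi$.
\end{lemma}

\section{Main Analysis Results}

The first theorem bounds the information in any private masked release by the moments of the population. It holds for all $\e,\delta>0$.

\begin{theorem}\label{thm:moment}
Suppose that \eqref{eq:C} is $(\e,\delta)$-DP. Let $\alpha,\beta,R>0$ with $\alpha^2+\beta^2=1$, let $v$ be a unit vector, and let $x_0\perp v$ be such that $x_0/\alpha$ and $x_0/\alpha+Rv$ lie in $[-1,1]^p$. If $P$ and $Q$ are supported on
\[
\{x\in[-\alpha,\alpha]^p:\ x\perp v,\ \|x-x_0\|\le\beta R\},
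\]
then
\begin{equation}\label{eq:moment}
\TV(\mathcal L_P,\mathcal L_Q)\le\frac{n\sinh\e}{2}\,\sup_{j\ge1}
\frac{\|\E_P(x-x_0)^{\otimes j}-\E_Q(x-x_0)^{\otimes j}\|}{(\beta R)^j}+2n\delta .
\end{equation}
\end{theorem}

The right side does not involve $\sigma$, $N$ or the distribution of the mask. Thus the bound is the same however far a mask lowers the noise.

For the remaining results we assume that
\begin{equation}\label{eq:regime}
0<\e\le1,\qquad \delta=n^{-\kappa}\ \text{ for a fixed }\kappa>1.
\end{equation}
The condition $\kappa>1$ is the usual one that excludes publishing a few raw records. The letters $c$ and $C$ denote positive constants that may change from line to line. Each theorem lists the parameters on which they depend, and holds when $n$ exceeds a threshold depending only on those parameters. The proofs are in Section~\ref{sec:proofs}.

\subsection{Optimal accuracy for an arbitrary statistic under setting (C)}

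Fix $0<r<1$ and let $\cK=[-r,r]^p$. For continuous $h$ on $\cK$, let
\[
E_t(h)=\inf\Big\{\sup_{\cK}|h-q|:\ q\text{ is a polynomial of total degree at most }t\Big\}.
\]

\begin{theorem}\label{thm:all}
Let $p\ge3$. With constants depending only on $p,r,\e,\kappa$, every continuous $h:\cK\to[-1,1]$ satisfies
\begin{equation}\label{eq:all}
c\,E_{C\ln n}(h)-n^{-1}\ \le\ \Risk_n(h)\ \le\ E_{c\ln n}(h)+n^{-1/3}.
\end{equation}
One scheme in setting (B) attains the upper bound for all $h$: a uniformly random permutation matrix with $\sigma^2=C/\ln n$.
\end{theorem}

\begin{cor}\label{cor:analytic}
Under the conditions of Theorem~\ref{thm:all}:
\begin{enumerate}
\item[(i)] $\Risk_n(h)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $h$ extends to a real analytic function on a neighborhood of $\cK$.
\item[(ii)] For $h(x)=|x^{(1)}|$, we have $c/\ln n\le\Risk_n(h)\le C/\ln n$.
\end{enumerate}
\end{cor}

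\subsection{Optimal accuracy for higher moments under setting (B)}

We now let $p$ vary, take $\cK=[-1,1]^p$, and consider the interaction of order $k$,
\[
h_k(x)=x^{(1)}x^{(2)}\cdots x^{(k)}.
\]
Every scheme treats the attributes symmetrically, so the results apply to any $k$ distinct attributes chosen after the release. Define
\begin{equation}\label{eq:Psi}
\Psi_k(\sigma)=\frac{(1+\sigma^2)^{k/2}}{\sqrt n}\Big(1+\frac p{\sigma^2}\Big)^{(k-2)/2}.
\end{equation}

\begin{theorem}\label{thm:orth}
Let $3\le k<p$. With constants depending only on $k,\e,\kappa$, for every $\sigma>0$,
\begin{equation}\label{eq:orth.low}
\Risk_n^B(h_k;\sigma)\ge c\,(\ln n)^{-2k}\min\{1,\Psi_k(\sigma)\}.
\end{equation}
If $k$ is even and $\sigma^2\ge Cp\ln n/\sqrt n$, then
\begin{equation}\label{eq:orth.up}
\Risk_n^B(h_k;\sigma)\le C(\ln n)^{(k-2)/2}\min\{1,\Psi_k(\sigma)\}.
\end{equation}
This bound is attained by a block-diagonal mask with independent uniform orthogonal blocks whose size is of order $(1+p/\sigma^2)^2\ln^2n$.
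\end{theorem}

The first factor in \eqref{eq:Psi} is the cost of sampling and noise. The second is the cost of making that noise level private. The product is smallest, up to constants, at $\sigma=1$, where it is of order $p^{(k-2)/2}/\sqrt n$.

\subsection{Optimal accuracy for higher moments under setting (C)}

A \emph{resampling mask} has $N$ independent rows, each uniform on $\{e_1^T,\dots,e_n^T\}$.

\begin{theorem}\label{thm:gen}
Let $1\le k<p$, $\cK=[-1,1]^p$, and
\[
\Lambda_k=\min\Big\{1,\ \frac1{\sqrt n}+\frac{p^{k/2}}{\e n}\Big\}.
\]
With constants depending only on $k,\kappa$,
\[
c\,\Lambda_k\le\Risk_n(h_k)\le C(\ln n)^{(k+1)/2}\Lambda_k .
\]
The upper bound is attained by a resampling scheme that does not depend on $k$, with $N=\lfloor c\e^2n^2/\ln n\rfloor$ and $\sigma^2=Cp\ln n$.
\end{theorem}

\section{Discussion on the Choice of Mask and Noise Level}

Table~\ref{tab} compares the settings. In setting (A), privacy requires $\sigma^2\ge cp$. The first row therefore follows from \eqref{eq:orth.low} and the variance of the sample mean of $h_k$. The other rows are instances of Theorems~\ref{thm:orth} and~\ref{thm:gen}.

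\begin{table}[h]
\caption{Optimal error for a moment of even order $k\ge4$, with $\e$ fixed and $n\ge Cp^2\ln^2n$. Logarithmic factors are omitted and errors are capped at one.}
\label{tab}
\centering
\smallskip
\begin{tabular}{llll}
\hline
Class of schemes & Optimal mask & $\sigma^2$ & Error\\
\hline
(A) & none & $p$ & $p^{k/2}/\sqrt n$\\
(B), very small noise & one uniform block & $p/\sqrt n$ & $1$\\
(B), best noise level & blocks of size $p^2$ & $1$ & $p^{(k-2)/2}/\sqrt n$\\
(C) & resampling, $n^2$ rows & $p$ & $1/\sqrt n+p^{k/2}/n$\\
\hline
\end{tabular}
\end{table}

The noise level is thus a poor guide to the quality of a pseudo data set. Once $\sigma<1$, the optimal error in setting (B) grows like $\sigma^{-(k-2)}$ until it becomes trivial. At the right noise level, orthogonal masking does help: it divides the error of setting (A) by $p$. The block-diagonal masks that~\cite{DWMC} suggested in order to save computation are, with the right block size, nearly optimal among orthogonal masks.

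Corollary~\ref{cor:analytic} separates familiar analyses. The logistic log-likelihood at a fixed coefficient vector is analytic in the record. Its population value can therefore be estimated at a polynomial rate with no model for the covariates. Absolute and hinge losses are not analytic, and no mask gives them a polynomial rate. For $|x^{(1)}|$, the best mask improves on no mask by at most a factor of order $\ln\ln n$. Indeed, setting (A) is private with $\sigma^2=C\ln n$, and the estimator in subsection~\ref{sec:all} then works up to degree $c\ln n/\ln\ln n$.

These limits concern a data-independent mask combined with Gaussian noise of a fixed level. They are not limits of DP itself, since Laplace noise without a mask gives polynomial rates for all Lipschitz functions when $p$ is fixed. Nor do they follow from the Gaussian noise alone. Theorem~\ref{thm:moment} needs the unused direction $v$, as the next result shows. Its proof is in subsection~\ref{sec:one}.

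\begin{prop}\label{prop:one}
Let $p=1$, and fix $\e,\kappa$ as in \eqref{eq:regime}. For large $n$ there is an $(\e,\delta)$-DP scheme in setting (C) from which $\E_Ph$ can be estimated with error at most $Cn^{-c}$, for every $P$ on $[1/2,1]$ and every $1$-Lipschitz $h$.
\end{prop}

With a second attribute this is impossible, by the lower bound argument of subsection~\ref{sec:all} applied on the first coordinate axis with $v=e_2$.

Some questions remain. The two degrees in \eqref{eq:all} differ by a constant factor, so we do not obtain the best exponent for a given analytic function. For odd $k$ we have no orthogonal mask that matches \eqref{eq:orth.low}. We have also not determined the optimal error in setting (C) when $N$ is prescribed.

\section{Proofs of Main Theorems}\label{sec:proofs}

The constructions use four known facts. A randomizer is $(\e_0,\delta_0)$-DP if its outputs on any two records are $(\e_0,\delta_0)$-indistinguishable.
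\begin{enumerate}
\item[(F1)] Two Gaussian vectors with identity covariance and means at distance at most $\mu$ are $(\mu^2/2+\mu\sqrt{2\ln(1/\delta_0)},\ \delta_0)$-indistinguishable. This is the Gaussian tail bound for their log-likelihood ratio.
\item[(F2)] There is an absolute constant $C_*$ with the following property~\cite{FMT}. If $1\le\e_0\le\ln\frac n{16\ln(2/\delta_1)}$, then applying an $(\e_0,\delta_0)$-DP randomizer to each record and permuting the results uniformly is $(\e_1,\ \delta_1+C_*e^{\e_1}n\delta_0)$-DP, where $\e_1=C_*\sqrt{e^{\e_0}\ln(4/\delta_1)/n}$.
\item[(F3)] Applying a $(1,\delta_0)$-DP randomizer to one uniformly chosen record is $(2/n,\ \delta_0/n)$-DP~\cite{BBG}.
\item[(F4)] The composition of $N$ releases that are each $(\e_0,\delta_0)$-DP is $(\e_0\sqrt{2N\ln(1/\delta_1)}+N\e_0(e^{\e_0}-1),\ N\delta_0+\delta_1)$-DP~\cite{DR}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:moment}}

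\begin{lemma}\label{lem:hermite}
Let $u$ be hidden given $W$. Let $\matG$ be an $N\times p$ standard Gaussian matrix and $z$ a random vector in the unit ball of $\mathbb R^p$, with $(W,u)$, $\matG$ and $z$ independent. The laws of $(W,uz^T+\matG)$ under $z\sim P$ and $z\sim Q$ are within total variation distance
\[
\tfrac12\sinh\e\ \sup_{j\ge1}\|\E_Pz^{\otimes j}-\E_Qz^{\otimes j}\|+2\delta.
\]
\end{lemma}

\begin{proof}
The density of $(W,u+g)$ with respect to the law of $(W,g)$ is
\[
L(W,y)=\E\big[e^{\ip uy-\|u\|^2/2}\,\big|\,W\big].
\]
Since $u$ is hidden, $\E(L-e^\e)_+\le\delta$ and $\E(1-e^\e L)_+\le\delta$, where $L=L(W,g)$. Let $\widetilde L$ be $L$ clipped to $[e^{-\e},e^\e]$. Then
\begin{equation}\label{eq:clip}
\E|L-\widetilde L|\le2\delta,\qquad \mathrm{Var}(\widetilde L\mid W)\le\sinh^2\e.
\end{equation}

For fixed $z$ with $\|z\|\le1$, define
\[
\Gamma_zf(W,\matG)=\E_{g'}f\big(W,\ \matG z+\sqrt{1-\|z\|^2}\,g'\big),
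\]
where $g'$ is a new standard Gaussian vector. The second argument of $f$ is standard Gaussian, so $\Gamma_z$ is a contraction in $L^1$ and in $L^2$. Integrating over $g'$ gives
\[
\Gamma_zL(W,\matG)=\E\big[e^{\ip{uz^T}{\matG}-\|uz^T\|^2/2}\,\big|\,W,\matG\big].
\]
This is the density of $(W,uz^T+\matG)$ with respect to the law of $(W,\matG)$.

Let $b_j\ge0$ be the squared $L^2$ norm of the degree $j$ Hermite component of $\widetilde L(W,\cdot)$, averaged over $W$. By \eqref{eq:clip}, $\sum_{j\ge1}b_j\le\sinh^2\e$. With independent copies of $g'$, the Gaussian arguments in $\Gamma_z$ and $\Gamma_{z'}$ have cross-covariance $\ip z{z'}\matI$. Mehler's formula therefore gives
\[
\E\big[\Gamma_z\widetilde L\cdot\Gamma_{z'}\widetilde L\big]=\sum_{j\ge0}b_j\ip z{z'}^j .
\]
Integrating in both variables against $P-Q$,
\[
\Big\|\int\Gamma_z\widetilde L\,d(P-Q)(z)\Big\|_{L^2}^2=\sum_{j\ge1}b_j\|\E_Pz^{\otimes j}-\E_Qz^{\otimes j}\|^2 .
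\]
The total variation distance is $\frac12\|\int\Gamma_zL\,d(P-Q)\|_{L^1}$. By \eqref{eq:clip}, replacing $L$ by $\widetilde L$ changes this by at most $2\delta$. Bounding the $L^1$ norm by the $L^2$ norm finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Change the laws of the rows from $P$ to $Q$ one at a time. It suffices to bound the effect of each change by $1/n$ times the right side of \eqref{eq:moment}.

Consider row $i$. Let $\matX^0$ be the data set with that row replaced by $x_0^T$. Lemma~\ref{lem:probe} with $\matD=\matX^0/\alpha$ shows that $u=Ra_i/\sigma$ is hidden given
\[
W=\matA\matX^0/\alpha+\sigma\matC\Pi .
\]
Put $z=(x_i-x_0)/(\beta R)$. Then $\|z\|\le1$, $z\perp v$, and $z$ is independent of $(W,u)$. For independent standard Gaussian $\matG$ and $g$,
\[
\alpha W+\beta\sigma(uz^T+\matG)\Pi+\sigma gv^T
=\matA\matX^0+a_i(x_i-x_0)^T+\sigma\big[(\alpha\matC+\beta\matG)\Pi+gv^T\big].
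\]
The first two terms on the right add up to $\matA\matX$. The bracket is a standard Gaussian matrix independent of $(\matA,\matX)$. Thus the release can be generated from $(W,uz^T+\matG)$ by a randomized map that does not depend on the law of $x_i$. Lemma~\ref{lem:hermite} gives the required bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all} and Corollary~\ref{cor:analytic}}\label{sec:all}

Theorem~\ref{thm:moment} applies on short segments. The following lemma, proved in subsection~\ref{sec:patch}, passes from segments to the cube.

\begin{lemma}\label{lem:patch}
Let $h:\cK\to[-1,1]$ be continuous, $\ell>0$ and $k\ge1$. Suppose that on every axis-parallel segment in $\cK$ of length at most $\ell$, some polynomial of degree at most $k$ is uniformly within $\eta$ of $h$. Then $E_{Ck}(h)\le C(\eta+2^{-k})$, where $C$ depends only on $p,r,\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
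\emph{Lower bound.} Take $\alpha=\sqrt r$, $\beta=\sqrt{1-r}$, $R=1-\sqrt r$, $\ell=\beta R$ and $k=\lceil2\log_2n\rceil$. Let $I\subset\cK$ be an axis-parallel segment of length at most $\ell$, with midpoint $x_0$. Its linear span has dimension at most $2<p$, so there is a unit vector $v$ orthogonal to all points of $I$. The coordinates of $x_0/\alpha$ and $x_0/\alpha+Rv$ are at most $\sqrt r+R=1$ in absolute value. Hence Theorem~\ref{thm:moment} applies to populations on $I$.

Let $\eta_I$ be the error of the best approximation of $h$ on $I$ by a polynomial of degree at most $k$. By the duality between approximation and moment matching~\cite{LNS,CL}, there are populations $P,Q$ on $I$ whose moments agree up to order $k$ and for which $\E_Ph-\E_Qh=2\eta_I$. Since $\|x-x_0\|\le\beta R/2$ on $I$, the supremum in \eqref{eq:moment} is at most $2^{-k}$. Every private scheme therefore has
\[
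\TV(\mathcal L_P,\mathcal L_Q)\le n2^{-k}+2n\delta\le\tfrac12 .
\]
By \eqref{eq:lecam}, $\eta_I\le2\Risk_n(h)$. Lemma~\ref{lem:patch} gives $E_{Ck}(h)\le C(2\Risk_n(h)+n^{-2})$, which implies the lower bound.

\emph{Privacy of the permutation mask.} Let $\sigma^2=C_0/\ln n$. Two records are within distance $2\sqrt p$. By (F1), for $C_0$ large enough, adding noise to one record is $(\frac12\ln n,\ \delta/n^2)$-DP. By (F2) with $\delta_1=\delta/2$, the permuted release is $(\e,\delta)$-DP for large $n$.

\emph{Accuracy.} Let $k=\lfloor c\ln n\rfloor\ge1$ with $c\le1$, and let $q$ be a best approximation of $h$ of degree at most $k$. Then $|q|\le2$ on $\cK$. Expanding $q$ in products of Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^k$. With $g$ standard Gaussian, define the real polynomial
\[
\widetilde q(y)=\E_g\,q(y+\mathrm i\sigma g).
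\]
If $g'$ is an independent copy of $g$, the coordinates of $g'+\mathrm ig$ are independent and rotation invariant in $\mathbb C$. Hence $\E\,\widetilde q(x+\sigma g')=q(x)$. Moreover, for $x\in\cK$,
\[
\E\,\widetilde q(x+\sigma g')^2\le C^{2k}\,\E(1+\sigma\|g'\|+\sigma\|g\|)^{2k}\le\big[C(1+\sigma\sqrt k)\big]^{2k}.
\]
As $\sigma^2k\le C_0$, this is at most $n^{1/3}$ when $c$ is small enough. The average of $\widetilde q$ over the rows of $\matY$ is unaffected by the permutation. It has mean $\E_Pq$ and standard deviation at most $n^{-1/3}$, which proves the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
By \eqref{eq:all}, $\Risk_n(h)$ decays polynomially in $n$ if and only if $E_t(h)$ decays exponentially in $t$. By Bernstein's theorem and its multivariate form~\cite{DL,Siciak}, the latter holds if and only if $h$ extends analytically to a neighborhood of the cube. For (ii), the best approximation error of $|x|$ on $[-r,r]$ in degree $t$ is of exact order $1/t$~\cite{DL}.
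\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:orth}}

The proof of Theorem~\ref{thm:moment} added up the effects of the $n$ records. For an orthogonal mask we show that these effects combine with a factor $\sqrt n$. The argument needs two conditionally independent copies of the mask to have small inner products between their columns. We derive this from privacy in the next lemma, whose convexity argument is in the spirit of Nikishin--Maurey factorization.

\begin{lemma}\label{lem:overlap}
Let $\e\le1$, let the bounded random vector $u$ be hidden given $W$, and let $d\ge1$. There is a weight $w=w(W,u)\in[0,1]$ with $\E w\ge1-8\delta$ such that
\[
\E\,\big\|\E[w\,u^{\otimes d}\mid W]\big\|^2\le(C_1d^3)^d/\delta,
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
We use the Carbery--Wright inequality~\cite{CW}: there is an absolute $C_2$ such that every nonzero polynomial $f$ of degree at most $d$ in a standard Gaussian vector satisfies
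\[
\PP\big[|f|\le\eta(\E f^2)^{1/2}\big]\le C_2\,d\,\eta^{1/d}\qquad(\eta>0).
\]
Fix $\eta=(2C_2d)^{-d}$, so that the right side is $1/2$.

Consider the Hilbert space of symmetric tensors $T(W)$ of order $d$, with $\|T\|_*^2=\E\|T(W)\|^2$. The weights $w(W,u)\in[0,1]$ with $\E w\ge1-8\delta$ form a convex, weakly compact subset of $L^2$. So do their images $\E[w\,u^{\otimes d}\mid W]$ in this Hilbert space. Let $T$ be the image of least norm. We may assume $T\ne0$. By convexity, every such weight satisfies
\begin{equation}\label{eq:proj}
\|T\|_*^2\le\E\big[w\ip{T(W)}{u^{\otimes d}}\big].
\end{equation}

Define the Hermite polynomial $f_W(y)=\E_{g'}\ip{T(W)}{(y+\mathrm ig')^{\otimes d}}$, with $g'$ standard Gaussian. It satisfies
\[
\E_gf_W(u+g)=\ip{T(W)}{u^{\otimes d}},\qquad\E f_W(g)^2=d!\,\|T\|_*^2 .
\]
Put $B=\sqrt{d!/\delta}\,\|T\|_*$. Markov's inequality gives $\PP[|f_W(g)|>B]\le\delta$. Because $u$ is hidden,
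\[
\PP[|f_W(u+g)|>B]\le(e+1)\delta\le4\delta.
\]
Let $\mathcal E$ be the event $|\ip{T(W)}{u^{\otimes d}}|>B/\eta$. On $\mathcal E$, the polynomial $g\mapsto f_W(u+g)$ has $L^2$ norm greater than $B/\eta$. By Carbery--Wright, it then exceeds $B$ in absolute value with conditional probability at least $1/2$. Hence $\PP(\mathcal E)\le8\delta$.

We may therefore take $w=1_{\mathcal E^c}$ in \eqref{eq:proj}, which gives $\|T\|_*^2\le B/\eta$. That is, $\|T\|_*^2\le d!\,(2C_2d)^{2d}/\delta$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:orth.low}]
Fix a private scheme in setting (B) with noise level $\sigma$.

\emph{Step 1: the populations.} Let $\tau^2=1/(16\ln n)$ and $\lambda=\tau/(2\sqrt k)$. For $\xi\in\{\pm\lambda\}^k$, let $\chi(\xi)$ be the product of the signs of its coordinates. For $0\le t\le1$, let $\xi$ have probability mass function $2^{-k}(1+t\chi(\xi))$. Let $P_t$ be the law of the record whose first $k$ coordinates are $\xi+\tau g$, with $g$ standard Gaussian, and whose other coordinates are zero.

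Let $\overline P_t$ be obtained by clipping every coordinate to $[-1,1]$. A coordinate is changed with probability at most $\PP[\tau|g^{(1)}|>1/2]\le2n^{-2}$. The release formula makes sense for unclipped data as well, and
\begin{equation}\label{eq:trunc}
\TV(\mathcal L_{P_t},\mathcal L_{\overline P_t})\le2k/n.
\end{equation}
The function $y\mapsto\E\,\mathrm{clip}(y+\tau g^{(1)})$ is odd and has derivative at least $1/2$ on $[0,\lambda]$. Therefore
\begin{equation}\label{eq:gap}
\E_{\overline P_0}h_k=0,\qquad\E_{\overline P_t}h_k\ge t(\lambda/2)^k.
\end{equation}

\emph{Step 2: splitting the noise.} Let $\Xi$ be the $n\times k$ matrix with rows $\xi_i^T$. Under $P_t$, the last $p-k$ columns of $\matY$ are independent noise and can be ignored. As $\matA$ is orthogonal, the first $k$ columns have the law of
\[
W+s\matG,\qquad\text{where}\quad W=\matA\Xi+\frac{\sigma}{\sqrt2}\matG_0,\quad s^2=\tau^2+\frac{\sigma^2}2,
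\]
and $\matG_0,\matG$ are independent standard Gaussian matrices.

Let $R=\sqrt{p-k}$ and $v=(e_{k+1}+\dots+e_p)/R$. Apply Lemma~\ref{lem:probe} to the data set $\matD=(\sqrt2\,\Xi,\ 0)$, keep the first $k$ columns of $\matA\matD+\sigma\matC\Pi$, and divide them by $\sqrt2$. This shows that $Ra_i/\sigma$ is hidden given $W$, for every $i$ and $t$.

\emph{Step 3: inner products of two copies.} Fix $t$. Let $d$ be the least even integer with $d\ge k$ and $2^d\ge n/\delta$, so that $d\le C\ln n$. Let $w_i=w_i(W,a_i)$ be the weight that Lemma~\ref{lem:overlap} provides for $Ra_i/\sigma$. Let $(\matA',\Xi')$ be a conditionally independent copy of $(\matA,\Xi)$ given $W$, and put
\[
w_j'=w_j(W,a_j'),\qquad O_{ij}=\ip{a_i}{a_j'},\qquad\rho_0=C_1d^3\sigma^2/R^2,\qquad\rho=\min\{1,2\rho_0\}.
\]
The matrix $(O_{ij})=\matA^T\matA'$ is orthogonal, so $|O_{ij}|\le1$ and $\sum_{i,j}O_{ij}^2=n$. By Cauchy--Schwarz and Lemma~\ref{lem:overlap},
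\[
\E\big[w_iw_j'O_{ij}^d\big]=\E\,\big\langle\E[w_ia_i^{\otimes d}\mid W],\ \E[w_ja_j^{\otimes d}\mid W]\big\rangle\le\rho_0^d/\delta .
\]
We claim that
\begin{equation}\label{eq:Ok}
\sum_{i,j}\E\big[w_iw_j'|O_{ij}|^k\big]\le2n\rho^{k-2}.
\end{equation}
If $\rho=1$, this follows from $|O_{ij}|^k\le O_{ij}^2$. Otherwise, use $|O_{ij}|^k\le\rho^{k-2}O_{ij}^2+\rho^{k-d}O_{ij}^d$. The sum is then at most $n\rho^{k-2}+n^2\rho^k2^{-d}/\delta$, and the choice of $d$ gives \eqref{eq:Ok}.

\emph{Step 4: the derivative of a test.} Let $\phi:\mathbb R^{n\times k}\to[0,1]$ be measurable. Put $F(y)=\E\phi(y+s\matG)$ and $f(t)=\E_tF(W)$. Differentiating the product law of $\Xi$ gives
\[
f'(t)=\sum_{i=1}^n\E_tB_i,\qquad
B_i=2^{-k}\sum_{\zeta\in\{\pm\lambda\}^k}\chi(\zeta)\,F\big(W+a_i(\zeta-\xi_i)^T\big).
\]
Since $|B_i|\le1$, we have $\sum_i|\E_t(1-w_i)B_i|\le8n\delta$.

For the remaining part, write $V_{i\zeta}=a_i(\zeta-\xi_i)^T/s$. A Gaussian change of measure gives $\sum_i\E_t[w_iB_i]=\E_t[\phi(W+s\matG)H]$, where
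\[
H=\E_t\Big[\sum_iw_i\,2^{-k}\sum_\zeta\chi(\zeta)\,e^{\ip{V_{i\zeta}}{\matG}-\|V_{i\zeta}\|^2/2}\ \Big|\ W,\matG\Big].
\]
Square $H$ using the copy from Step 3, and integrate over $\matG$:
\[
\E_tH^2=\sum_{i,j}\E_t\Big[w_iw_j'\,4^{-k}\sum_{\zeta,\zeta'}\chi(\zeta)\chi(\zeta')
\exp\Big(\frac{O_{ij}\ip{\zeta-\xi_i}{\zeta'-\xi_j'}}{s^2}\Big)\Big].
\]
The sum against $\chi(\zeta)$ annihilates every polynomial in $\zeta$ of degree less than $k$. We may thus remove the Taylor terms of the exponential of degree less than $k$. The exponent is at most $|O_{ij}|\tau^2/s^2\le1$ in absolute value, because $\|\zeta-\xi_i\|\le2\lambda\sqrt k=\tau$. Also $|\sum_{l\ge k}y^l/l!|\le|y|^k$ for $|y|\le1$. With \eqref{eq:Ok}, this yields $\E_tH^2\le2n(\tau/s)^{2k}\rho^{k-2}$, and hence
\[
|f'(t)|\le\sqrt{2n}\,(\tau/s)^k\rho^{(k-2)/2}+8n\delta .
\]

\emph{Step 5: conclusion.} Since $\tau^2\le1/2$, we have $s^2\ge\tau^2(1+\sigma^2)$. Since $R^2\ge p/(k+1)$, we have $\rho\le C(\ln n)^3/(1+p/\sigma^2)$. Integrating the bound on $f'$ and using \eqref{eq:trunc},
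\[
\TV(\mathcal L_{\overline P_t},\mathcal L_{\overline P_0})\le\frac{Ct(\ln n)^{3(k-2)/2}}{\Psi_k(\sigma)}+8n\delta+\frac{4k}n .
\]
This is at most $1/2$ for $t=c(\ln n)^{-3(k-2)/2}\min\{1,\Psi_k(\sigma)\}$ and large $n$. Now \eqref{eq:lecam} and \eqref{eq:gap} give \eqref{eq:orth.low}, because $\lambda^k\ge c(\ln n)^{-k/2}$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:orth}}

That a uniform orthogonal mask amplifies privacy is the result of~\cite{DWMC}; see also the Wishart mechanism in~\cite{Sheffet}. We need a version in which the noise vanishes as the block grows. It is proved in subsection~\ref{sec:block}, with no attempt to optimize the logarithm.

\begin{lemma}\label{lem:block}
Let $\e\le1$. Setting (B) with $b\ge2$ records and a uniform orthogonal mask is $(\e,\delta)$-DP if $\sigma^2\sqrt b\ge Cp\ln(6/\delta)/\e$, where $C$ is an absolute constant.
\end{lemma}

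\begin{proof}[Proof of \eqref{eq:orth.up}]
Let $b=\lceil C(1+p/\sigma^2)^2\ln^2n\rceil$. The assumption on $\sigma$ ensures $b\le n$. Split the records into blocks of size $b$, adding the remainder to the last block, and mask the blocks independently. Each record affects one block, so Lemma~\ref{lem:block} gives privacy.

Write $k=2m$ with $m\ge2$. For a noisy record $z=x+\sigma g$, set
\[
U=\big(z^{(1)}z^{(2)},\ z^{(3)}z^{(4)},\ \dots,\ z^{(k-1)}z^{(k)}\big)\in\mathbb R^m.
\]
For nonempty $J\subseteq\{1,\dots,m\}$, let $\gamma_J$ be the joint cumulant of $(U^{(l)})_{l\in J}$. The noise does not change the mean of a product of distinct coordinates. Therefore $|\gamma_J|\le C$, and
\begin{equation}\label{eq:cum}
\E_Ph_k=\E\prod_{l=1}^mU^{(l)}=\sum_{\pi}\prod_{J\in\pi}\gamma_J,
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,m\}$.

The mask preserves the inner products between the columns of each noisy block. The release thus determines the sum $S$ of the vectors $U$ in each block. For a block of size $b$, the joint cumulant of $(S^{(l)})_{l\in J}$ is $b\gamma_J$. By the Marcinkiewicz--Zygmund inequality, each centered coordinate of $S$ has $L^k$ norm at most $C\sqrt b\,(1+\sigma^2)$.

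We estimate $\gamma_J$ by Good's formula~\cite{Good}. Let $j=|J|$ and $\omega=e^{2\pi\mathrm i/j}$. From $j$ distinct blocks of size $b$, form
\[
\widehat\gamma_J=\frac1{jb}\,\mathrm{Re}\prod_{l\in J}\Big(\sum_{t=1}^j\omega^tS_t^{(l)}\Big).
\]
The joint cumulant of any nonempty proper subset of the $j$ factors vanishes, since $\sum_t\omega^{ti}=0$ for $0<i<j$. The joint cumulant of all $j$ factors is $jb\gamma_J$. Hence $\widehat\gamma_J$ is unbiased. Its variance is at most $Cb^{j-2}(1+\sigma^2)^{2j}$. This is immediate for $j=1$. For $j\ge2$ it follows from H\"older's inequality, because the factors are centered.

If $b\le n/(4m)$, average $\widehat\gamma_J$ over at least $n/(2mb)$ disjoint groups of blocks. Clip the result to the known range of $\gamma_J$, and substitute it in \eqref{eq:cum}. That polynomial is Lipschitz on bounded sets, so the error is at most
\[
C\,b^{(m-1)/2}(1+\sigma^2)^m/\sqrt n\ \le\ C(\ln n)^{(k-2)/2}\,\Psi_k(\sigma).
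\]
The estimator $0$ always has error at most one. This supplies the minimum in \eqref{eq:orth.up}. It also covers $b>n/(4m)$, where the left side of the last display is bounded below by a constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}
\emph{Lower bound.} Let $\lambda=1/\sqrt{2k}$. Let $P_t$ give mass $2^{-k}(1+t\chi(\xi))$ to the record $(\xi,0)$ for each $\xi\in\{\pm\lambda\}^k$, with $\chi$ the product of signs. Apply Theorem~\ref{thm:moment} with $x_0=0$, $\alpha=\beta=1/\sqrt2$, $R=\sqrt{p-k}\ge1$ and $v=(e_{k+1}+\dots+e_p)/R$.

All these records have norm $\beta$. The moment tensors of $P_t$ and $P_0$ of order $j$ agree for $j<k$, and differ in norm by at most $t\beta^j$ for $j\ge k$. Thus
\[
\TV(\mathcal L_{P_t},\mathcal L_{P_0})\le n\e tR^{-k}+2n\delta .
\]
The same distance is at most that between the raw samples, which is at most $\frac12\sqrt{(1+t^2)^n-1}$. It is therefore at most $1/2$ for
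\[
t=\min\Big\{1,\ \max\Big(\frac{R^k}{4\e n},\ \frac1{2\sqrt n}\Big)\Big\}\ge c\,\Lambda_k.
\]
Since $\E_{P_t}h_k=t\lambda^k$, the lower bound follows from \eqref{eq:lecam}.

\emph{Upper bound.} By (F1), adding noise with $\sigma^2=Cp\ln n$ to one record is $(1,\ \delta/(2n))$-DP. By (F3), each released row is $(2/n,\ \delta/(2n^2))$-DP. By (F4) with $\delta_1=\delta/2$, the release of $N=\lfloor c\e^2n^2/\ln n\rfloor$ rows is $(\e,\delta)$-DP. These two constants depend only on $\kappa$.

If $N=0$, then $\Lambda_k\ge c/\sqrt{\ln n}$ and the estimator $0$ suffices. Otherwise, average $h_k$ over the released rows. Given $\matX$, this average has mean $n^{-1}\sum_ih_k(x_i)$ and variance at most $(1+\sigma^2)^k/N$. Its error is thus at most
\[
\frac1{\sqrt n}+\frac{(1+\sigma^2)^{k/2}}{\sqrt N}\le\frac1{\sqrt n}+\frac{C(\ln n)^{(k+1)/2}p^{k/2}}{\e n}.
\]
Clipping the estimator to $[-1,1]$ finishes the proof.
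\end{proof}

\appendix
\section{Proofs of technical results}

\subsection{Proof of Lemma~\ref{lem:probe}}\label{sec:probe}

\begin{proof}
Let $W=\matA\matD+\sigma\matC\Pi$ and $g=\matC v$. Then $g$ is standard Gaussian and independent of $(W,\matA)$. The map $\matY\mapsto(\matY\Pi,\ \matY v/\sigma)$ sends the release on $\matD$ to $(W,g)$, and the release on $\matD+Re_iv^T$ to $(W,\ Ra_i/\sigma+g)$. For each fixed $\matD$ these are $(\e,\delta)$-indistinguishable. The two defining inequalities are preserved by averaging over $\matD$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:patch}}\label{sec:patch}

\begin{proof}
First restrict $h$ to an axis-parallel line through $\cK$ and rescale that line to $[0,1]$. We keep the name $\ell$ for the rescaled length and may assume $\ell\le1$. For an integer $m$ and $0\le j\le m$, let $q_j$ be a best approximation of degree at most $k$ on
\[
I_j=[j/m-\ell/2,\ j/m+\ell/2]\cap[0,1].
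\]
Then $|q_j|\le2$ on $I_j$, which has length at least $\ell/2$. Chebyshev's bound on the growth of polynomials gives $|q_j|\le2(8/\ell)^k$ on $[0,1]$. Define
\[
q(t)=\sum_{j=0}^m\binom mjt^j(1-t)^{m-j}q_j(t).
\]
By Hoeffding's inequality, the binomial weights of the indices with $t\notin I_j$ sum to at most $2e^{-m\ell^2/2}$. Hence
\[
|q(t)-h(t)|\le\eta+6(8/\ell)^ke^{-m\ell^2/2}\le\eta+2^{-k}
\]
for $m=\lceil Ck\rceil$. The degree of $q$ is at most $k'=m+k$.

Let $V$ be the de la Vall\'ee Poussin operator for Chebyshev expansions~\cite{DL}. It has norm at most $3$ on continuous functions, fixes polynomials of degree at most $k'$, and takes values in polynomials of degree at most $2k'$. Let $V_j$ apply it in coordinate $j$. The bound on each line gives $\sup_{\cK}|h-V_jh|\le4(\eta+2^{-k})$. By telescoping,
\[
\sup_{\cK}|h-V_1\cdots V_ph|\le\sum_{j=1}^p3^{j-1}\cdot4(\eta+2^{-k}).
\]
Finally, $V_1\cdots V_ph$ is a polynomial of total degree at most $2pk'$.
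\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}\label{sec:block}

\begin{proof}
Divide the data by $\sigma$, so that the noise is standard and the records have norm at most $M=\sqrt p/\sigma$. Let the first record move along a segment with increment $\Delta$, where $\|\Delta\|\le2M$. Denote the data sets along the segment by $\matX_t$, $0\le t\le1$.

For an event $\mathcal S$, the function $F(\matZ)=\PP[\matA\matZ\in\mathcal S]$ is invariant under left multiplication by orthogonal matrices. Put $f(t)=\E F(\matX_t+\matC)$. For fixed $t$, write $z_i=x_i+g_i$ for the noisy records. Then $f'(t)=\E[F\ip{g_1}\Delta]$.

For $i\ge2$, the rotation flow $\dot z_1=z_i$, $\dot z_i=-z_1$ preserves both $F$ and Lebesgue measure. Along this flow, the derivative of $\ip{g_i}\Delta$ is $-\ip{x_1+g_1}\Delta$. The derivative of the logarithm of the Gaussian density is $\ip{g_i}{x_1}-\ip{g_1}{x_i}$. Changing variables by the flow in $\E[F\ip{g_i}\Delta]$ and differentiating therefore gives
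\[
\E[F\ip{g_1}\Delta]=\E[FS_i],\qquad
S_i=\ip{g_i}\Delta\big(\ip{g_i}{x_1}-\ip{g_1}{x_i}\big)-\ip{x_1}\Delta .
\]
Thus $f'(t)=\E[FS]$ with $S=(b-1)^{-1}\sum_{i\ge2}S_i$.

Given $g_1$, the $S_i$ are independent and centered. Also $\E S_i^2\le3M^2\|\Delta\|^2$, so $\E S^2\le12M^4/(b-1)$. Since $S$ is a polynomial of degree two in Gaussian variables, hypercontractivity gives $\PP[|S|>y]\le2e^{-y/s}$ with $s=CM^2/\sqrt b$. As $0\le F\le1$,
\[
f'(t)\le\e f(t)+\E(|S|-\e)_+\le\e f(t)+2se^{-\e/s}.
\]
Gr\"onwall's inequality yields $f(1)\le e^\e f(0)+2se^{\e}e^{-\e/s}$. The hypothesis ensures $s\le\e/\ln(6/\delta)\le1$, so the last term is at most $\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}\label{sec:one}

The mask uses the sample mean both to scale Laplace noise and to transmit a key. The key can be read only when the Laplace noise is large enough to protect the records.

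\begin{proof}
Let $m=\lceil n^{1/10}\rceil$, $\lambda=4\sqrt{\ln n}$ and $s=n^{-1}\sum_ix_i$. The mask consists of independent uniform signs $c_{ijl}$, for $i\le n$ and $j,l\le m$, and independent Laplace variables $\zeta_i$ of scale $80/\e$. Put $b_{ij}=\prod_lc_{ijl}$, and release
\[
U_{ijl}=\lambda s\,c_{ijl}+g_{ijl},\qquad V_{ij}=m^{-1/3}b_{ij}(x_i+s\zeta_i)+g_{ij},
\]
with independent standard Gaussian noise. The signal is linear in the data, so this is setting (C) with $\sigma=1$.

\emph{Privacy.} Call a probability negligible if it is smaller than every negative power of $n$ for large $n$. Outside a negligible event, $\max_i|\zeta_i|\le\ln^2n$. Regard $s$ as a separate parameter. We pass between neighbors by first changing $s$ by at most $2/n$, and then changing $x_i$.

Given the mask, the first change shifts the mean of the release by at most
\[
\frac2n\big(\lambda^2nm^2+nm^{1/3}\ln^4n\big)^{1/2}=O(n^{-1/3}).
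\]
By (F1), it costs $o(1)$ in $\e$ and a negligible amount in $\delta$.

If $|s|\ge1/20$, the second change is $(\e/2,0)$-indistinguishable, because $s\zeta_i$ is Laplace with scale at least $4/\e$.

Suppose that $|s|<1/20$. With $\Phi$ the standard normal distribution function, $\Phi(-\lambda|s|)\ge n^{-1/20}$ for large $n$. By independence,
\[
\E\,\big|\E[b_{ij}\mid U]\big|=\big(1-2\Phi(-\lambda|s|)\big)^m\le\exp(-n^{1/20}).
\]
At negligible cost in total variation, we may thus replace all $b_{ij}$ by fresh uniform signs. Given the Laplace variables, only $(V_{ij})_{j\le m}$ then depends on $x_i$, and it is independent of the rest of the release. Its entries are independent with law $\frac12N(\mu,1)+\frac12N(-\mu,1)$, where $|\mu|\le2m^{-1/3}\ln^2n$. Its log-likelihood ratio against a standard Gaussian vector is
\[
\sum_j\Big(\ln\cosh(\mu V_{ij})-\frac{\mu^2}2\Big)=\frac{\mu^2}2\sum_j(V_{ij}^2-1)+O\Big(\mu^4\sum_jV_{ij}^4\Big).
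\]
By Bernstein's inequality and the Gaussian tail bound, under either law this is $O\big((\mu^2\sqrt m+\mu^4m)\ln^4n\big)=o(1)$ outside a negligible event. This applies to both values of $x_i$. Chaining these finitely many comparisons proves $(\e,n^{-\kappa})$-DP for large $n$.

\emph{Accuracy.} If all records lie in $[1/2,1]$, then $s\ge1/2$. Except with probability $nm^2e^{-\lambda^2/8}=O(n^{-4/5})$, the signs of the $U_{ijl}$ recover every $c_{ijl}$. Averaging $c_{ijl}U_{ijl}/\lambda$ and clipping to $[1/2,1]$ gives an estimate $\hat s$ with mean error $O(n^{-1/2})$. Likewise,
\[
\hat z_i=m^{-2/3}\sum_jb_{ij}V_{ij}
\]
equals $x_i+s\zeta_i$ plus a centered Gaussian error of variance $m^{-1/3}$.

After subtracting a constant, extend $h$ to a $1$-Lipschitz function on $\mathbb R$ bounded by one. Mollify it at scale $\eta\le1$ to obtain $H$ with $|H-h|\le\eta$, $|H'|\le1$, $|H''|\le C/\eta$ and $|H'''|\le C/\eta^2$. A Laplace variable $Z$ of scale $\beta$ satisfies $\E[H(x+Z)-\beta^2H''(x+Z)]=H(x)$. Hence
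\[
\frac1n\sum_{i=1}^n\Big(H(\hat z_i)-(80\hat s/\e)^2H''(\hat z_i)\Big)
\]
estimates $\E_Ph$ with error $O(\eta+\eta^{-2}m^{-1/6})$. Taking $\eta=m^{-1/18}$ completes the proof.
\end{proof}

\end{document}
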